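# On Identifiability of Conditional Causal Effects from Conditional Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a conditional causal effect $P_{\mathbf x}(\mathbf y|\mathbf z)$ is determined by a causal graph and by distributions that are themselves conditional, namely $Q[\mathbf A_i|\mathbf C_i]=P(\mathbf A_i\,|\,do(\mathbf V\setminus(\mathbf A_i\cup\mathbf C_i)),\mathbf C_i)$. Kivva et al. [2023] settled the case in which every $\mathbf C_i$ is empty, known as c-gID. For every graph and all such inputs, we reduce the question to the identifiability of single-variable conditionals. We then give a sound and complete polynomial-time algorithm under a graphical condition on the ancestors of the conditioning variables. The condition holds for every c-gID instance. It also holds for arbitrary conditioning sets if the graph has no hidden variables, or if it has arbitrary hidden variables and a complete directed part. The identifying formulas may require roots, so the do-calculus is incomplete for this problem. Without the condition, deciding identifiability is PSPACE-hard.

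## 1 Introduction

Many studies do not reveal a joint distribution. A case-control study fixes how many units have each outcome, so it reveals only the law of the other variables given the outcome. A stratified trial reveals only the law within each stratum. This paper concerns which causal effects follow from several such studies and a causal graph.

For joint inputs the theory is complete. Shpitser and Pearl [2006a] and Huang and Valtorta [2006] characterized the effects $P_{\mathbf x}(\mathbf y)$ that are identifiable from $P(\mathbf V)$, and Shpitser and Pearl [2006b] treated $P_{\mathbf x}(\mathbf y|\mathbf z)$. Bareinboim and Pearl [2012], Lee et al. [2019] and Kivva et al. [2022] admitted experiments as inputs. Conditional effects with experimental inputs were studied by Lee et al. [2020] and Correa et al. [2021], and Kivva et al. [2023] proved completeness for them under positivity.

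Less is known about conditional inputs, which belong to the problem that Kivva et al. [2023, Table 1] list as open. Bareinboim and Tian [2015] consider conditioning on a selection indicator. The procedures of Lee and Shpitser [2020] and Tikka et al. [2021] accept conditional inputs and are sound, and the former is proved complete for ancestral marginals. Kivva et al. [2026] showed that the do-calculus is incomplete when the inputs are arbitrary marginals. We know of no earlier complete criterion that extends c-gID to conditional inputs.

We give such a criterion (Theorem 3) for inputs that we call *regular*. It has the c-gID theorem as a special case. It rests on a reduction that holds without regularity (Theorem 2). For irregular inputs we give no criterion, and we do not know whether the problem is decidable. We do show that it is PSPACE-hard (Theorem 4).

Several ingredients are borrowed. Recovering a law from its single-variable conditionals is due to Brook [1964]. The factorization is that of Tian and Pearl [2002], in the form used by Evans and Richardson [2019]. Products of powers found by linear algebra were used by Bravo-Hermsdorff et al. [2023] for factor graph models. Our Lemma 3 is a variant of the full-dimensionality theorem of Evans [2018]. Enlarging domains to carry information along edges is a device used by Kivva et al. [2022, 2023].

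## 2 Preliminaries

### 2.1 Notation and definitions

Capital letters are variables, lower-case letters are their values, and bold letters are sets.

**Causal graph.** The graph $\mathcal G$ is a semi-Markovian DAG with a set $\mathbf V$ of $n$ observed variables. Each hidden variable is a root with two children and is drawn as a bidirected edge.

For $\mathbf T\subseteq\mathbf V$, the induced subgraph is $\mathcal G[\mathbf T]$, and $\mathrm{Pa}(\mathbf T)$ is $\mathbf T$ together with its observed parents. Every variable counts as its own ancestor. The *c-components* of $\mathbf T$ are the components of $\mathcal G[\mathbf T]$ under bidirected edges, and $\mathbf T$ is *c-connected* if it has exactly one. A *sink* of $\mathbf T$ is a member with no child in $\mathbf T$. The set of sinks is $\mathbf H(\mathbf T)$.

**Definition 1.** A set is *reachable* from $\mathbf T$ if it arises from $\mathbf T$ by zero or more steps, each of which deletes a sink or passes to a c-component. A c-connected reachable set is *intrinsic* in $\mathbf T$.

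**Causal model.** Models have finite domains and satisfy $P(\mathbf v)>0$ for all $\mathbf v$. With $\mathbf u$ ranging over the hidden values, put
$$Q[\mathbf T](\mathbf v)=P_{\mathbf v\setminus\mathbf t}(\mathbf t)=\sum_{\mathbf u}P(\mathbf u)\prod_{V\in\mathbf T}P(v\,|\,pa_V,\mathbf u).$$
This function is positive and depends only on $\mathrm{Pa}(\mathbf T)$. We use the following identities [Tian and Pearl, 2002]:
$$Q[\mathbf T]=\prod_{\mathbf D\text{ a c-component of }\mathbf T}Q[\mathbf D],\qquad \sum_h Q[\mathbf T]=Q[\mathbf T\setminus H]\quad\text{for }H\in\mathbf H(\mathbf T).\tag{1}$$
Let $V_1,V_2,\dots$ be a topological order of $\mathcal G[\mathbf T]$ and let $\mathbf T_j=\{V_1,\dots,V_j\}$. If $V_j$ lies in the c-component $\mathbf D$ of $\mathbf T$, then (1) gives
$$\frac{Q[\mathbf T_j]}{Q[\mathbf T_{j-1}]}=\frac{Q[\mathbf T_j\cap\mathbf D]}{Q[\mathbf T_{j-1}\cap\mathbf D]},\qquad\text{hence}\qquad Q[\mathbf D]=\prod_{j:\,V_j\in\mathbf D}\frac{Q[\mathbf T_j]}{Q[\mathbf T_{j-1}]}.\tag{2}$$

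For disjoint sets $\mathbf A,\mathbf C$, write $Q[\mathbf A|\mathbf C]=Q[\mathbf A\cup\mathbf C]/\sum_{\mathbf a}Q[\mathbf A\cup\mathbf C]$. The *kernel* of a c-connected set $\mathbf D$ is
$$q_{\mathbf D}=Q[\mathbf D]\,/\,Q[\mathbf D\setminus\mathbf H(\mathbf D)].$$
It is a conditional distribution of $\mathbf H(\mathbf D)$ given the rest of $\mathrm{Pa}(\mathbf D)$.

The family $\mathcal F(\mathbf T)$ of *factors* of $\mathbf T$ is defined recursively. It consists of each c-component $\mathbf D$ of $\mathbf T$ and the factors of $\mathbf D\setminus\mathbf H(\mathbf D)$. There are at most $|\mathbf T|$ factors, all intrinsic in $\mathbf T$, and
$$Q[\mathbf T]=\prod_{\mathbf D\in\mathcal F(\mathbf T)}q_{\mathbf D}.\tag{3}$$

### 2.2 Joint inputs (c-gID)

Throughout, $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathbf V$ are disjoint. Rule 2 of the do-calculus turns conditioning on $Z\in\mathbf Z$ into an intervention. It applies if $\mathbf X\cup\mathbf Z\setminus Z$ d-separates $Z$ from $\mathbf Y$ once the edges into $\mathbf X$ and out of $Z$ are removed. Applying it for as long as possible moves a unique set $\mathbf W\subseteq\mathbf Z$ [Shpitser and Pearl, 2006b].

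**Theorem 1** (Kivva et al. [2023])**.** *The effect $P_{\mathbf x}(\mathbf y|\mathbf z)$ is identifiable from $Q[\mathbf A_1],\dots,Q[\mathbf A_m]$ exactly when $P_{\mathbf x,\mathbf w}(\mathbf y,\mathbf z\setminus\mathbf w)$ is.*

| Problem | Target | Inputs | Status |
|---|---|---|---|
| ID, c-ID | $P_{\mathbf x}(\mathbf y)$, $P_{\mathbf x}(\mathbf y\mid\mathbf z)$ | $P(\mathbf V)$ | solved (2006) |
| gID | $P_{\mathbf x}(\mathbf y)$ | $Q[\mathbf A_i]$ | solved (2019, 2022) |
| c-gID | $P_{\mathbf x}(\mathbf y\mid\mathbf z)$ | $Q[\mathbf A_i]$ | solved (Theorem 1) |
| Regular conditional inputs | $P_{\mathbf x}(\mathbf y\mid\mathbf z)$ | $Q[\mathbf A_i\mid\mathbf C_i]$ | **solved (Theorem 3)** |
| All conditional inputs | $P_{\mathbf x}(\mathbf y\mid\mathbf z)$ | $Q[\mathbf A_i\mid\mathbf C_i]$ | **PSPACE-hard (Theorem 4)** |

*Table 1: Identifiability problems by target and inputs.*

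### 2.3 Conditional inputs

A *study* is a pair $(\mathbf A,\mathbf C)$ of disjoint subsets of $\mathbf V$. It supplies the function $Q[\mathbf A|\mathbf C]$. By (1), this covers every distribution $P_{\mathbf b}(\mathbf a|\mathbf c)$ for which $\mathbf A\cup\mathbf C$ is ancestral in $\mathcal G[\mathbf V\setminus\mathbf B]$.

Fix studies $(\mathbf A_i,\mathbf C_i)$ for $i=1,\dots,m$. Let $\mathbf T_i=\mathbf A_i\cup\mathbf C_i$, and let $\mathbf N_i$ be the set of ancestors of $\mathbf C_i$ in $\mathcal G[\mathbf T_i]$.

**Definition 2.** A quantity is *identifiable* if any two models with the same observed domains that agree on every $Q[\mathbf A_i|\mathbf C_i]$ also agree on it. As in c-gID, the domains are not fixed in advance.

**Definition 3.** Study $i$ is *regular* if, whenever a variable of $\mathbf N_i$ is a sink of a set intrinsic in $\mathbf T_i$, it is the only sink of that set.

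Two sinks of a set are never joined by a directed edge. So a study is regular if each variable of $\mathbf N_i$ is a parent or a child of every other variable in its c-component of $\mathbf T_i$. In particular, the following studies are regular:

- every study with $\mathbf C_i=\emptyset$, in any graph;
- every study in a graph without hidden variables;
- every study in a graph whose directed edges form a complete DAG, with any hidden variables;
- every study that conditions only on one covariate that is a parent of all other variables, whatever the rest of the graph.

Theorem 1 fails for regular studies. In the graph $X\to Y$, the input $P(x|y)$ identifies itself and rule 2 does not apply, yet $P(x,y)$ is not identifiable. New kinds of formulas also appear.

**Example.** Let the edges be $W\to X\to Y$, $W\to Y$, and $W\to C_j$ for $j=1,\dots,k$, where $k\ge2$. The inputs are $P(y|x,w)=Q[Y]$ and the case-control distributions $P(w|c_1),\dots,P(w|c_k)$ and $P(w|c_1,\dots,c_k)$. Solving the naive Bayes identity for the prior gives
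$$P(w)\ \propto\ \left(\frac{\prod_jP(w|c_j)}{P(w|c_1,\dots,c_k)}\right)^{1/(k-1)}.$$
Hence $P_x(y)=\sum_wP(y|x,w)P(w)$ is identifiable.

## 3 Main result

Let $\mathbf S$ be the set of ancestors of $\mathbf Y\cup\mathbf Z$ in $\mathcal G[\mathbf V\setminus\mathbf X]$, so that $P_{\mathbf x}(\mathbf s)=Q[\mathbf S]$. Call two variables of $\mathbf S$ *linked* if both lie in $\mathrm{Pa}(\mathbf D)$ for one c-component $\mathbf D$ of $\mathbf S$. This is adjacency in the augmented graph of Richardson [2003]. Let $\mathbf K\supseteq\mathbf Y$ consist of the variables joined to $\mathbf Y$ by a chain of links inside $\mathbf S\setminus\mathbf Z$.

**Theorem 2.** *For any graph and any studies, $P_{\mathbf x}(\mathbf y|\mathbf z)$ is identifiable if and only if $Q[V\,|\,\mathbf S\setminus V]$ is identifiable for every $V\in\mathbf K$.*

The proof is in Appendix A.1. It remains to decide the single-variable conditionals.

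Call a set *exposed* if, for some $i$, it is intrinsic in $\mathbf T_i$ and not contained in $\mathbf N_i$. The algorithm maintains a family $\mathcal U$ of factors whose kernels have not been computed. For a variable $V$ and a set $\mathbf T$, define $a_V(\mathbf T)\in\{0,1\}^{\mathcal U}$ and a subspace $L_V\subseteq\mathbb R^{\mathcal U}$ by
$$a_V(\mathbf T)_{\mathbf D}=1\iff \mathbf D\in\mathcal F(\mathbf T)\text{ and }V\in\mathrm{Pa}(\mathbf D),\qquad L_V=\operatorname{span}\{a_V(\mathbf T_i):V\in\mathbf A_i\}.$$
Both are recomputed whenever $\mathcal U$ changes. Let $e_{\mathbf D}$ be the unit vector at $\mathbf D$.

> **Algorithm 1**
> 1. Compute $\mathbf S$ and $\mathbf K$.
> 2. Let $\mathcal U$ consist of the members of $\mathcal F(\mathbf S)\cup\bigcup_i\mathcal F(\mathbf T_i)$ that are not exposed.
> 3. While some $\mathbf D\in\mathcal U$ has a single sink $H$ and $e_{\mathbf D}\in L_H$, remove $\mathbf D$ from $\mathcal U$.
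> 4. Return True if $a_V(\mathbf S)\in L_V$ for every $V\in\mathbf K$, and False otherwise.

**Theorem 3.** *If all studies are regular, then $P_{\mathbf x}(\mathbf y|\mathbf z)$ is identifiable if and only if Algorithm 1 returns True.*

**Corollary 1.** *Theorem 1 follows from the case $\mathbf C_1=\dots=\mathbf C_m=\emptyset$ of Theorem 3.*

**Corollary 2.** *For regular studies, every identifiable effect is obtained from the inputs by sums, products, quotients and rational powers. Fractional powers cannot be avoided. In the example of Section 2.3, with $k\ge3$ and binary variables, no rational function of the inputs equals $P_x(y)$ on a non-empty open set of models.*

On fixed finite domains, a do-calculus derivation yields a rational function of the inputs [Kivva et al., 2026, proof of Corollary 1]. The do-calculus is therefore incomplete here. The counterexample of Kivva et al. [2026] has a hidden confounder and inputs that omit ancestors of the recorded variables. Ours has neither.

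**Remark 1.** Algorithm 1 runs in polynomial time, and regularity can be tested in polynomial time.

Both corollaries and the remark are proved in Appendix A. The next result shows that, unless P = PSPACE, a polynomial-time criterion needs some restriction on the studies.

**Theorem 4.** *Without regularity, deciding identifiability is PSPACE-hard. This holds even if $\mathcal G$ is a bidirected star with centre $Y$, every input is a conditional distribution of $Y$, and the target is $P(y)$.*

Appendix B proves this. It also shows that a single intrinsic set with two sinks can make the conclusion of Theorem 3 fail.

## 4 Proof of Theorem 3

For two models on the same domains, put $g_{\mathbf T}=\log\big(Q^2[\mathbf T]/Q^1[\mathbf T]\big)$.

**Lemma 1.** *Let $\mathbf T=\mathbf A\cup\mathbf C$. Two models agree on $Q[\mathbf A|\mathbf C]$ if and only if $g_{\mathbf T}$ depends on no variable of $\mathbf A$. Moreover, $Q[\mathbf A|\mathbf C]$ is a rational function of the conditionals $Q[V|\mathbf T\setminus V]$ with $V\in\mathbf A$.*

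*Proof.* Two positive functions have the same normalization over $\mathbf A$ exactly when their ratio is constant in $\mathbf A$. For the second claim, change one coordinate at a time. This writes $Q[\mathbf T](\mathbf a,\cdot)/Q[\mathbf T](\mathbf a',\cdot)$ as a product of ratios of single-variable conditionals [Brook, 1964]. ∎

**Lemma 2.** *Let study $i$ be regular, and put $\pi[\mathbf R]=Q[\mathbf R]/Q[\mathbf R\cap\mathbf N_i]$. Let $\mathbf R$ be reachable from $\mathbf T_i$, and let $\mathbf D\not\subseteq\mathbf N_i$ be intrinsic in $\mathbf T_i$.*

*(a) No sink of $\mathbf D$ lies in $\mathbf N_i$.*

*(b) $\pi[\mathbf R]$ is the product of the kernels of those factors of $\mathbf R$ that are not contained in $\mathbf N_i$.*

*(c) $q_{\mathbf D}$ is a rational function of $Q[\mathbf A_i|\mathbf C_i]$.*

The proof is in Appendix A.2.

**Sufficiency.** We show that every factor outside $\mathcal U$ has a kernel computable from the inputs. After step 2 this is Lemma 2(c).

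Suppose it holds at some stage. Let $\rho_i$ be $Q[\mathbf A_i|\mathbf C_i]$ divided by the kernels of the factors in $\mathcal F(\mathbf T_i)\setminus\mathcal U$. Write $f\propto_Vf'$ if $f/f'$ does not depend on $V$. For $V\in\mathbf A_i$, equation (3) gives $\rho_i\propto_V\prod_{\mathbf D\in\mathcal U}q_{\mathbf D}^{\,a_V(\mathbf T_i)_{\mathbf D}}$.

An integer vector $b\in L_V$ can be written as $\sum_{i:V\in\mathbf A_i}\lambda_ia_V(\mathbf T_i)$ with rational $\lambda_i$. Then
$$\prod_{i:\,V\in\mathbf A_i}\rho_i^{\lambda_i}\ \propto_V\ \prod_{\mathbf D\in\mathcal U}q_{\mathbf D}^{\,b_{\mathbf D}}.\tag{4}$$
In step 3, take $V=H$ and $b=e_{\mathbf D}$. Normalizing (4) over $h$ gives $q_{\mathbf D}$, so the claim persists.

In step 4, take $b=a_V(\mathbf S)$. Multiply (4) by the kernels of $\mathcal F(\mathbf S)\setminus\mathcal U$ and normalize over $v$. This gives $Q[V|\mathbf S\setminus V]$, and Theorem 2 applies.

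**Necessity.** We use models in which all observed variables take the values $\pm1$. Put $\chi_{\mathbf E}=\prod_{V\in\mathbf E}v$ and $\widetilde Q[\mathbf T]=2^{|\mathbf T|}Q[\mathbf T]$. For a c-connected set $\mathbf D$ with sink set $\mathbf H$, define the *parameter*
$$\mu_{\mathbf D}=\sum_{\mathbf h}\chi_{\mathbf H}\,q_{\mathbf D}.$$
It is a function of $\mathrm{Pa}(\mathbf D)\setminus\mathbf H$. If $H$ is the only sink, then $q_{\mathbf D}=(1+h\mu_{\mathbf D})/2$.

Let $\mathrm{Av}_H$ denote the average over $h=\pm1$. For any function $f$ we have $f-\mathrm{Av}_Hf=h\,\mathrm{Av}_H(hf)$. Apply this to $\widetilde Q[\mathbf D]$ once for each sink and use (1). The result is
$$\sum_{\mathbf J\subseteq\mathbf H}(-1)^{|\mathbf J|}\,\widetilde Q[\mathbf D\setminus\mathbf J]=\chi_{\mathbf H}\,\mu_{\mathbf D}\,\widetilde Q[\mathbf D\setminus\mathbf H].\tag{5}$$
By induction on $|\mathbf T|$, it follows that $\widetilde Q[\mathbf T]=1$ if all c-connected subsets of $\mathbf T$ have parameter zero.

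**Lemma 3.** *Every sufficiently small family of functions $(\mu_{\mathbf D})$, indexed by all c-connected sets, is the parameter family of a positive binary model with graph $\mathcal G$.*

The proof is in Appendix A.3.

**Lemma 4.** *If all studies are regular and every exposed set has parameter zero, then every exposed set has a uniform kernel.*

*Proof.* Let $\mathbf D$ be exposed by study $i$, and use induction on $|\mathbf D|$. Take a non-empty $\mathbf J\subseteq\mathbf H(\mathbf D)$. By Lemma 2(b) and the induction hypothesis, the conditional distribution $\pi[\mathbf D\setminus\mathbf J]$ is uniform. With Lemma 2(a), this says $\widetilde Q[\mathbf D\setminus\mathbf J]=\widetilde Q[\mathbf D\cap\mathbf N_i]$. Equation (5) with $\mu_{\mathbf D}=0$ extends this equality to $\mathbf J=\emptyset$. So $q_{\mathbf D}$ is uniform. ∎

Suppose now that the algorithm returns False. Let $\mathcal U$ be the final family, and fix $V\in\mathbf K$ with $a_V(\mathbf S)\notin L_V$. By Theorem 2 and Lemma 1, it suffices to find two models that agree on the inputs and for which $g_{\mathbf S}$ depends on $V$.

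A factor of $\mathbf T_i$ that is not exposed lies inside $\mathbf N_i$. Regularity therefore gives:
$$\text{every factor of every }\mathbf T_i\text{ is exposed or has a single sink.}\tag{6}$$

### 4.1 First case

Suppose some $\mathbf D^*\in\mathcal F(\mathbf S)\cap\mathcal U$ has several sinks and satisfies $V\in\mathrm{Pa}(\mathbf D^*)$.

In the first model, set all parameters to zero. In the second, change only $\mu_{\mathbf D^*}$. Set it to $\epsilon$ if $V$ is a sink of $\mathbf D^*$, and to $\epsilon v$ otherwise. For small $\epsilon>0$, both models exist by Lemma 3.

The set $\mathbf D^*$ is not exposed and has several sinks. By (6) and Lemma 4, every factor of every $\mathbf T_i$ has a uniform kernel in both models. Hence the inputs agree.

By (5), $\widetilde Q^2[\mathbf D^*]=1+\chi_{\mathbf H(\mathbf D^*)}\mu_{\mathbf D^*}$, which depends on $V$. Since $\mathbf D^*$ is reachable from $\mathbf S$, equations (1) and (2) produce this function from $\widetilde Q^2[\mathbf S]$ by averages, products and quotients. None of these operations creates a dependence on $V$. So $g_{\mathbf S}=\log\widetilde Q^2[\mathbf S]$ depends on $V$.

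### 4.2 Second case

Suppose there is no such $\mathbf D^*$. Let $\mathcal U_1$ consist of the members of $\mathcal U$ with a single sink.

For each variable $W$, let $E_W$ be the space of vectors supported on $\{\mathbf D\in\mathcal U_1:W\in\mathrm{Pa}(\mathbf D)\}$. By (6), $L_W\subseteq E_W$. Since step 3 has stopped, $e_{\mathbf D}\in E_W\setminus L_W$ for every $\mathbf D\in\mathcal U_1$ with sink $W$. By the assumption of this case, $a_V(\mathbf S)\in E_V\setminus L_V$.

A real vector space is not a finite union of proper subspaces. So there are vectors $c^W\in E_W$ such that
$$c^W\perp L_W,\qquad c^W_{\mathbf D}\ne0\ \text{ whenever }\mathbf D\in\mathcal U_1\text{ has sink }W,\qquad\langle c^V,a_V(\mathbf S)\rangle\ne0.\tag{7}$$

Give the variables distinct ranks $r(W)\in\{1,\dots,n\}$, with parents ranked higher than their children. For $\mathbf D\in\mathcal U_1$, put
$$\gamma_{\mathbf D}=\sum_{W\in\mathrm{Pa}(\mathbf D)}\epsilon^{r(W)}c^W_{\mathbf D}\,w .$$
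We now construct two kernels whose log-ratio is exactly $\gamma_{\mathbf D}$.

Let $H$ be the sink of $\mathbf D$. Write $\gamma_{\mathbf D}=\alpha h+\beta$, where $\alpha=\epsilon^{r(H)}c^H_{\mathbf D}\neq0$ and $\beta$ does not involve $h$. Every other variable of $\mathrm{Pa}(\mathbf D)$ is a proper ancestor of $H$, so $\beta=O(\epsilon^{r(H)+1})$. Define
$$\mu^1_{\mathbf D}=\frac{e^{-\beta}-\cosh\alpha}{\sinh\alpha}=O(\epsilon),\qquad q^1_{\mathbf D}=\frac{1+h\mu^1_{\mathbf D}}2,\qquad q^2_{\mathbf D}=e^{\gamma_{\mathbf D}}q^1_{\mathbf D}.$$
Then $\sum_hq^2_{\mathbf D}=e^\beta(\cosh\alpha+\mu^1_{\mathbf D}\sinh\alpha)=1$. So $q^2_{\mathbf D}$ is also a kernel, and its parameter $\mu^2_{\mathbf D}$ is $O(\epsilon)$.

Set all parameters outside $\mathcal U_1$ to zero in both families. For small $\epsilon$, Lemma 3 provides two models. A factor of $\mathbf S$ or of some $\mathbf T_i$ that is outside $\mathcal U$ is exposed or was removed in step 3. Its kernel is uniform in both models, by Lemma 4 in the first event and because it has a single sink in the second. Thus (3) and (6) give
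$$g_{\mathbf T_i}=\sum_W\epsilon^{r(W)}\langle c^W,a_W(\mathbf T_i)\rangle\,w .$$
By (7), the coefficient of each $W\in\mathbf A_i$ vanishes. The inputs therefore agree, by Lemma 1.

The members of $\mathcal F(\mathbf S)\cap\mathcal U$ with several sinks do not involve $V$. So $g_{\mathbf S}$ is $\epsilon^{r(V)}\langle c^V,a_V(\mathbf S)\rangle v$ plus a function of the other variables. By (7), it depends on $V$.

**Summing up.** If the algorithm returns True, (4) gives a formula for the effect. If it returns False, one of the two cases shows that some $Q[V|\mathbf S\setminus V]$ with $V\in\mathbf K$ is not identifiable. By Theorem 2, the effect is then not identifiable. ∎

## 5 Conclusion

The c-gID theorem extends to inputs of the same conditional form as its target. For regular studies, identifiability is decided by graph operations and rank computations, and roots are the only new operation needed in the formulas. For general studies, the reduction to single-variable conditionals still holds, but the problem is PSPACE-hard. Whether it is decidable remains open.

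## References

- E. Bareinboim and J. Pearl. Causal inference by surrogate experiments: z-identifiability. *UAI*, 2012.
- E. Bareinboim and J. Tian. Recovering causal effects from selection bias. *AAAI*, 2015.
- G. Bravo-Hermsdorff, D. Watson, J. Yu, J. Zeitler, and R. Silva. Intervention generalization: a view from factor graph models. *NeurIPS*, 2023.
- D. Brook. On the distinction between the conditional probability and the joint probability approaches in the specification of nearest-neighbour systems. *Biometrika*, 51, 1964.
- J. Correa, S. Lee, and E. Bareinboim. Nested counterfactual identification from arbitrary surrogate experiments. *NeurIPS*, 2021.
- R. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46, 2018.
- R. Evans and T. Richardson. Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*, 25, 2019.
- R. Hearn and E. Demaine. PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. *Theoretical Computer Science*, 343, 2005.
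- Y. Huang and M. Valtorta. Identifiability in causal Bayesian networks: a sound and complete algorithm. *AAAI*, 2006.
- M. Kamiński, P. Medvedev, and M. Milanič. Complexity of independent set reconfigurability problems. *Theoretical Computer Science*, 439, 2012.
- Y. Kivva, E. Mokhtarian, J. Etesami, and N. Kiyavash. Revisiting the general identifiability problem. *UAI*, 2022.
- Y. Kivva, J. Etesami, and N. Kiyavash. On identifiability of conditional causal effects. *UAI*, 2023.
- Y. Kivva, A. Novik, and N. Kiyavash. On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916, 2026.
- J. Lee and I. Shpitser. Identification methods with arbitrary interventional distributions as inputs. arXiv:2004.01157, 2020.
- S. Lee, J. Correa, and E. Bareinboim. General identifiability with arbitrary surrogate experiments. *UAI*, 2019.
- S. Lee, J. Correa, and E. Bareinboim. General transportability: synthesizing observations and experiments from heterogeneous domains. *AAAI*, 2020.
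- T. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30, 2003.
- I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006a.
- I. Shpitser and J. Pearl. Identification of conditional interventional distributions. *UAI*, 2006b.
- I. Shpitser, R. Evans, and T. Richardson. Acyclic linear SEMs obey the nested Markov property. *UAI*, 2018.
- J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. *UAI*, 2002.
- S. Tikka, A. Hyttinen, and J. Karvanen. Causal effect identification from multiple incomplete data sources: a general search-based approach. *Journal of Statistical Software*, 99, 2021.

## A Technical proofs

### A.1 Proof of Theorem 2

**Sufficiency.** By Lemma 1, $Q[\mathbf K|\mathbf S\setminus\mathbf K]$ is identifiable. Let $\phi$ be the product of $Q[\mathbf D]$ over the c-components $\mathbf D$ of $\mathbf S$ for which $\mathrm{Pa}(\mathbf D)$ meets $\mathbf K$. The other c-components cancel, so $Q[\mathbf K|\mathbf S\setminus\mathbf K]=\phi/\sum_{\mathbf k}\phi$.

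By the definition of $\mathbf K$, the function $\phi$ depends only on $\mathbf K\cup\mathbf Z\cup\mathbf X$. Hence this conditional equals $P_{\mathbf x}(\mathbf k|\mathbf z)$. Summing over $\mathbf K\setminus\mathbf Y$ gives the effect.

**Necessity.** Suppose $Q[V|\mathbf S\setminus V]$ is not identifiable for some $V\in\mathbf K$. By Lemma 1, there are two models that agree on the inputs, a value $\mathbf x$, and values $\mathbf s,\mathbf s'$ differing only at $V$, such that
$$g_{\mathbf S}(\mathbf s,\mathbf x)\ne g_{\mathbf S}(\mathbf s',\mathbf x).\tag{8}$$

We enlarge both models in the same way. Each hidden variable may receive new independent coordinates. Each observed variable $W$ may receive new coordinates, drawn from a kernel $R_W$ that is common to the two models. This kernel may read the old value of $W$, the enlarged values of its observed parents, and the new coordinates of its hidden parents. The old mechanisms ignore all new coordinates.

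Each $Q[\mathbf T]$ is then multiplied by the same function in both models. If all $R_W$ are positive, the enlarged models are positive and every $g_{\mathbf T}$ is unchanged. By Lemma 1, they still agree on the inputs.

We first describe kernels that may vanish. A variable of $\mathbf S$ *sends* a value by having it copied, in dedicated coordinates, along a directed path in $\mathcal G[\mathbf S]$ to $\mathbf Y\cup\mathbf Z$. Let $V=V_0,\dots,V_\ell\in\mathbf Y$ be a chain of distinct linked variables in $\mathbf S\setminus\mathbf Z$.

1. Every variable of $\mathbf S\setminus V$ sends its old value.
2. Let $\xi_0$ be the old value of $V$. For $j\ge1$, give $V_j$ a new coordinate $\xi_j$, uniform on the domain of $V$.
3. For each $j\geq 1$, take a c-component $\mathbf D$ of $\mathbf S$ with $V_{j-1},V_j\in\mathrm{Pa}(\mathbf D)$. Choose a bidirected path in $\mathbf D$, possibly of length zero, from $V_{j-1}$ or one of its children to $V_j$ or one of its children. Give its edges new hidden coordinates $\upsilon_1,\dots,\upsilon_p$, uniform on the domain of $V$. Each consecutive pair in the list $\xi_{j-1},\upsilon_1,\dots,\upsilon_p,\xi_j$ can be read by one vertex of the path. That vertex sends a bit that says whether the two entries are equal.

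Under $do(\mathbf x)$, let $F$ be the event that the old value of $\mathbf S$ is $\mathbf s$ and all the new uniform coordinates equal $\mathbf s[V]$. Define $F'$ from $\mathbf s'$ in the same way.

The enlarged $\mathbf Z$ holds only old values of $\mathbf S\setminus V$ and equality bits. So it takes the same value $\hat{\mathbf z}$ on $F$ and on $F'$. Let $\hat{\mathbf y}$ and $\hat{\mathbf y}'$ be the values of the enlarged $\mathbf Y$ on these two events.

Together, the enlarged $\mathbf Y$ and $\mathbf Z$ reveal $\mathbf S\setminus V$, all the equality bits, and $\xi_\ell$. Hence $(\hat{\mathbf y},\hat{\mathbf z})$ occurs exactly on $F$, and $(\hat{\mathbf y}',\hat{\mathbf z})$ occurs exactly on $F'$. In model $k$, therefore,
$$\frac{P^k_{\mathbf x}(\hat{\mathbf y}|\hat{\mathbf z})}{P^k_{\mathbf x}(\hat{\mathbf y}'|\hat{\mathbf z})}=\frac{Q^k[\mathbf S](\mathbf s,\mathbf x)}{Q^k[\mathbf S](\mathbf s',\mathbf x)} .$$
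By (8), the two enlarged models disagree on the effect.

Finally, mix each $R_W$ with the uniform distribution, giving the latter a small weight. The kernels become positive. Since $\hat{\mathbf z}$ had positive probability, the disagreement persists by continuity. ∎

### A.2 Proof of Lemma 2

We drop the index $i$. Note that $\mathbf N$ is ancestral in $\mathcal G[\mathbf T]$.

(a) A sink in $\mathbf N$ would be the only sink of $\mathbf D$. Every member of $\mathbf D$ would then be its ancestor, which gives $\mathbf D\subseteq\mathbf N$.

(b) By (1), $\pi$ is multiplicative over c-components. It equals $1$ on subsets of $\mathbf N$. For an intrinsic $\mathbf D\not\subseteq\mathbf N$, part (a) gives
$$\pi[\mathbf D]=q_{\mathbf D}\,\pi[\mathbf D\setminus\mathbf H(\mathbf D)].\tag{9}$$
The claim follows by induction on $|\mathbf R|$.

(c) By (9), it suffices to compute $\pi[\mathbf R]$ for every reachable $\mathbf R$. Since $\mathbf T\setminus\mathbf N\subseteq\mathbf A$, normalizing $Q[\mathbf A|\mathbf C]$ over $\mathbf T\setminus\mathbf N$ gives $\pi[\mathbf T]$. Now suppose $\pi[\mathbf R]$ is known, and consider one step of Definition 1.

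- If a sink outside $\mathbf N$ is deleted, sum $\pi[\mathbf R]$ over it.
- If a sink in $\mathbf N$ is deleted, its c-component lies in $\mathbf N$ by (a). So $\pi$ does not change.
- If we pass to a c-component $\mathbf E$, order $\mathbf R$ topologically with $\mathbf R\cap\mathbf N$ first, and let $\mathbf R_j$ be the initial segments. By (2), $\pi[\mathbf E]$ is the product of $\pi[\mathbf R_j]/\pi[\mathbf R_{j-1}]$ over the positions $j$ of the variables of $\mathbf E\setminus\mathbf N$. Each term is a ratio of marginals of $\pi[\mathbf R]$. ∎

### A.3 Proof of Lemma 3

An *index* is a pair $\kappa=(\mathbf D,\mathbf E)$ with $\mathbf D$ c-connected and $\mathbf H(\mathbf D)\subseteq\mathbf E\subseteq\mathrm{Pa}(\mathbf D)$. Let $\theta_\kappa$ be the coefficient of $\chi_{\mathbf E}$ in $\chi_{\mathbf H(\mathbf D)}\mu_{\mathbf D}$. The numbers $\theta_\kappa$ are linear coordinates on the space of parameter families.

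Fix an index $\kappa=(\mathbf D,\mathbf E)$. Every variable of the symmetric difference $\mathbf D\triangle\mathbf E$ has a child in $\mathbf D$. Assign it to one such child, and let $\mathbf E_{\kappa,V}$ be the set assigned to $V$. Then $\prod_{V\in\mathbf D}v\,\chi_{\mathbf E_{\kappa,V}}=\chi_{\mathbf E}$.

Next choose a bidirected spanning tree of $\mathbf D$. Give the hidden variable of each tree edge a uniform sign, independently over edges and indices. Let $\sigma_{\kappa,V}$ be the product of these signs over the tree edges at $V$.

Given small reals $t_\kappa$, choose numbers $t_{\kappa,V}$, for $V\in\mathbf D$, with product $t_\kappa$ and absolute value $|t_\kappa|^{1/|\mathbf D|}$. Define a positive model by
$$2P(v\,|\,pa_V,\mathbf u)=1+v\sum_{\kappa=(\mathbf D,\mathbf E):\,V\in\mathbf D}t_{\kappa,V}\,\sigma_{\kappa,V}\,\chi_{\mathbf E_{\kappa,V}}.$$

Expand the product of these expressions over $V\in\mathbf T$. In each term, every variable selects at most one index. The term survives averaging over the signs only if, for each $\kappa=(\mathbf D,\mathbf E)$, no edge of its tree has exactly one endpoint selecting $\kappa$. Thus $\kappa$ is selected by no variable or by all of $\mathbf D$. It follows that $\widetilde Q[\mathbf T]$ is a polynomial in $t=(t_\kappa)$, with
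$$\widetilde Q[\mathbf T]=1+\sum_{(\mathbf D,\mathbf E):\,\mathbf D\subseteq\mathbf T}t_{(\mathbf D,\mathbf E)}\,\chi_{\mathbf E}+O(|t|^2).$$

The left side of (5) consists of those monomials of $\widetilde Q[\mathbf D]$ that contain every sink of $\mathbf D$. So $t\mapsto\theta$ is smooth near $0$, and
$$\theta_{(\mathbf D,\mathbf E)}=\sum_{\text{indices }(\mathbf D',\mathbf E):\ \mathbf D'\subseteq\mathbf D}t_{(\mathbf D',\mathbf E)}+O(|t|^2).$$
When the indices are ordered by $|\mathbf D|$, the Jacobian at $0$ is triangular with unit diagonal. The inverse function theorem shows that the image contains a neighbourhood of $0$. ∎

### A.4 Proofs of the corollaries

**Corollary 1.** If all $\mathbf C_i$ are empty, every factor of every $\mathbf T_i$ is exposed. So all $L_V$ are zero and step 3 does nothing. A factor of $\mathbf S$ is reachable from the c-component that contains it. The algorithm therefore returns True exactly when each c-component $\mathbf D$ of $\mathbf S$ with $\mathrm{Pa}(\mathbf D)\cap\mathbf K\ne\emptyset$ is intrinsic in some $\mathbf A_i$.

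Move $\mathbf W$ into $\mathbf X$, so that rule 2 no longer applies. The joint effect $P_{\mathbf x}(\mathbf y,\mathbf z)$ has the same set $\mathbf S$, and for it $\mathbf K=\mathbf S$. It remains to show that, for the conditional effect too, $\mathrm{Pa}(\mathbf D)$ meets $\mathbf K$ for every c-component $\mathbf D$.

Suppose not. Let $Z$ be the topologically last variable in the offending c-components, and let $\mathbf D$ be its c-component. Then $Z\notin\mathbf K$. If $Z\notin\mathbf Z$, it has a child in $\mathbf S$, and that child's c-component links $Z$ to $\mathbf K$, a contradiction. So $Z\in\mathbf Z$.

Since rule 2 fails for $Z$, the graph in that rule has an open path from $Z$ to $\mathbf Y$. This path starts with an arrowhead at $Z$, and its observed vertices lie in $\mathbf S$. List its observed non-colliders after $Z$, including the endpoint. None lies in $\mathbf Z$. Consecutive ones are linked, because the colliders between them lie in one c-component. So all lie in $\mathbf K$. But the first lies in $\mathrm{Pa}(\mathbf D)$, a contradiction. ∎

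**Corollary 2.** The first claim follows from the sufficiency proofs of Theorems 2 and 3.

For the second, let $o=P(W{=}1)/P(W{=}0)$ and $\lambda_j(c)=P(C_j{=}c\,|\,W{=}1)/P(C_j{=}c\,|\,W{=}0)$. Together with $P(y|x,w)$, these are free coordinates on the dense open set of models in which every $C_j$ depends on $W$. The case-control inputs are given by the odds $o\lambda_j(c_j)$ and $o\prod_j\lambda_j(c_j)$.

An identity between rational functions that holds on an open set also holds over $\mathbb C$. Take $\zeta\ne1$ with $\zeta^{k-1}=1$. The substitution $o\mapsto\zeta o$, $\lambda_j\mapsto\lambda_j/\zeta$ fixes all inputs. However, it changes
$$P_x(y)=\frac{P(y|x,W{=}0)+o\,P(y|x,W{=}1)}{1+o}.$$
So $P_x(y)$ is not a rational function of the inputs. ∎

### A.5 Proof of Remark 1

We use the reachable closure of Shpitser et al. [2018]. Let $\mathbf P\subseteq\mathbf T$ be non-empty. Starting from $\mathbf T$, alternately pass to the c-component containing $\mathbf P$ and delete a sink outside $\mathbf P$. The procedure fails if no c-component contains $\mathbf P$. Otherwise it stops at an intrinsic set $\langle\mathbf P\rangle$.

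Call $\mathbf B\subseteq\mathbf T$ *$\mathbf P$-rooted* if it is c-connected and $\mathbf H(\mathbf B)\subseteq\mathbf P\subseteq\mathbf B$. Such a set survives every step of Definition 1 that keeps $\mathbf P$. So if one exists, $\langle\mathbf P\rangle$ is the largest one, and it lies in every intrinsic set containing $\mathbf P$. In particular, a c-connected $\mathbf D\subseteq\mathbf T$ is intrinsic exactly when $\langle\mathbf D\rangle=\mathbf D$.

Step 2 is therefore polynomial. Since $|\mathcal U|\le(m+1)n$, steps 3 and 4 need polynomially many rank computations on 0/1 matrices.

For regularity, suppose $V$ is one of several sinks of an intrinsic set $\mathbf D$. Then $\langle V\rangle\subsetneq\mathbf D$. Choose $W\in\mathbf D\setminus\langle V\rangle$ with a bidirected edge to $\langle V\rangle$. The set $\langle V\rangle\cup\{W\}$ is $\{V,W\}$-rooted, so $\langle V,W\rangle$ exists and lies in $\mathbf D$. Thus $V$ is a sink of $\langle V,W\rangle$. So is $W$, since otherwise this set would lie in $\langle V\rangle$. Hence it suffices to inspect $\langle V,W\rangle$ for $V\in\mathbf N_i$ and $W\in\mathbf T_i$. ∎

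## B On the regularity assumption

### B.1 Proof of Theorem 4

Let the only edges be $Y\leftrightarrow C_j$ for $j$ in a finite set $I$. Given a family $\mathcal B$ of subsets of $I$, take the inputs $Q[Y|\mathbf C_{I\setminus B}]=P(Y|\mathbf C_{I\setminus B})$ for $B\in\mathcal B$.

Let $\Gamma$ be the undirected graph on $\{1,2\}\times2^I$ that joins $(1,J)$ to $(2,J\cup B)$ whenever $B\in\mathcal B$ and $J\cap B=\emptyset$.

**Lemma 5.** *$P(y)$ is identifiable if and only if $(1,\emptyset)$ and $(2,I)$ are connected in $\Gamma$.*

*Proof.* The $C_j$ are independent in every model. For two models and a value $y$, put
$$\nu_J(\mathbf c)=\prod_{j\notin J}P^1(c_j)\prod_{j\in J}P^2(c_j),\qquad F(k,J)=\sum_{\mathbf c}P^k(y|\mathbf c)\,\nu_J(\mathbf c).$$
Suppose $J\cap B=\emptyset$. Then $F(1,J)$ and $F(2,J\cup B)$ are the averages of $P^1(y|\mathbf c_{I\setminus B})$ and $P^2(y|\mathbf c_{I\setminus B})$ under the same marginal of $\nu_J$. So agreement on the inputs makes $F$ constant on each component of $\Gamma$. Since $F(1,\emptyset)=P^1(y)$ and $F(2,I)=P^2(y)$, this proves sufficiency.

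Conversely, take binary variables with positive laws $P^1(C_j)\ne P^2(C_j)$ for all $j$. The $\nu_J$ then form a basis of the functions of $\mathbf c$, so $F$ can be prescribed freely for one value $y$. Let it be $\frac12+\epsilon$ on the component of $(1,\emptyset)$ and $\frac12$ elsewhere.

For small $\epsilon$, this defines positive kernels $P^k(Y|\mathbf c)$. They are realized in $\mathcal G$ by letting each $C_j$ equal its hidden parent. For each $B$, the marginals of the $\nu_J$ with $J\cap B=\emptyset$ form a basis of the functions of $\mathbf c_{I\setminus B}$. Hence the inputs agree. If $(2,I)$ lies in another component, then $P^1(y)\ne P^2(y)$. ∎

We reduce from Token Sliding. An instance is a graph, which we may assume has an edge, and two independent sets $s,t$. A move replaces a vertex of the current set by one of its neighbours, keeping the set independent. Deciding whether $s$ can be moved to $t$ is PSPACE-complete [Hearn and Demaine, 2005; see also Kamiński et al., 2012].

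Let $O$ be the set of pairs (vertex, bit). Encode an independent set $r$ as $\bar r=\{(v,1):v\in r\}\cup\{(v,0):v\notin r\}$. For an edge $e=uv$, put
$$M_{e,u}=\{(u,1)\}\cup\{(w,0):w\ne u,\ w\text{ adjacent to }u\text{ or }v\}.$$
The move from $u$ to $v$ is legal exactly when $M_{e,u}\subseteq\bar r$. It replaces $M_{e,u}$ by $M_{e,v}$.

Let $\Lambda$ consist of the edges and one extra symbol $*$, and let $I=O\cup\Lambda$. The family $\mathcal B$ consists of all the sets $M_{e,u}\cup\{e\}$ and the three sets
$$\bar s\cup\Lambda,\qquad\bar t\cup\{*\},\qquad O\cup\{*\}.$$

Let $\mathcal N_s$ consist of the following vertices of $\Gamma$, for all $r$ obtainable from $s$: the vertex $(2,\bar r\cup\Lambda)$, and its neighbours obtained by removing a set $M_{e,u}\cup\{e\}$. Define $\mathcal N_t$ from $t$ in the same way.

At such a neighbour, $e$ is the only missing element of $\Lambda$. So only the two sets belonging to $e$ can be added, which undoes or completes the move. Hence $\mathcal N_s$ and $\mathcal N_t$ are connected, and only two edges can leave them:

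- the edge from $(2,\bar s\cup\Lambda)$ to $(1,\emptyset)$;
- the edge from $(2,\bar t\cup\Lambda)$ to $z=(1,\Lambda\setminus\{*\})$.

The only other neighbour of $z$ is $(2,I)$. So if $s$ can be moved to $t$, then $(1,\emptyset)$ is connected to $(2,I)$.

Suppose it cannot. The map $\tau(k,J)=(3-k,I\setminus J)$ is an automorphism of $\Gamma$. We claim that no edge leaves the set
$$\{(1,\emptyset)\}\ \cup\ \{(2,B):B\in\mathcal B\}\ \cup\ \mathcal N_s\ \cup\ \tau(\mathcal N_t).$$

- The neighbours of $(1,\emptyset)$ are the vertices $(2,B)$.
- The only exit of $\mathcal N_s$ leads to $(1,\emptyset)$.
- The only exit of $\tau(\mathcal N_t)$ leads to $\tau(z)=(2,O\cup\{*\})$, whose other neighbour is $(1,\emptyset)$.
- The vertex $(2,\bar s\cup\Lambda)$ lies in $\mathcal N_s$. Every remaining $B$ contains no other member of $\mathcal B$, so $(2,B)$ is adjacent only to $(1,\emptyset)$.

This set does not contain $(2,I)$. By Lemma 5, $P(y)$ is identifiable exactly when $s$ can be moved to $t$. The construction takes polynomial time. ∎

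### B.2 One intrinsic set with two sinks

Let $1\le p<q$. The graph has one bidirected edge $X_1\leftrightarrow X_2$, and each $X_j$ has $q$ children of its own. There are no other edges. For $j=1,2$, the inputs are:

- the law of $X_j$ given all its children;
- the law of $X_j$ given $X_{3-j}$ and any $p$ of the children of $X_j$.

The only intrinsic set with several sinks is $\{X_1,X_2\}$.

**Proposition 1.** *$P(x_1,x_2)$ is identifiable if and only if $q\ge2p$.*

*Proof.* Write $g_1,g_2,g_{12}$ for the log-ratios of $\{X_1\}$, $\{X_2\}$ and $\{X_1,X_2\}$. By Lemma 1, the inputs agree exactly when the following functions do not depend on $x_j$:
$$g_j+\sum_{C\text{ a child of }X_j}g_C,\qquad g_{12}+\sum_{C\in\mathbf J}g_C\quad\text{for each set }\mathbf J\text{ of }p\text{ children of }X_j.\tag{10}$$

Put $a=p/q$. Averaging over $\mathbf J$ shows that $g_{12}-ag_j$ does not depend on $x_j$. So $g_{12}=a(g_1+g_2)+b$ for a constant $b$. Summing out $x_2$ gives
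$$e^{(1-a)g_1(x_1)}=e^b\sum_{x_2}P^1(x_2|x_1)\,e^{ag_2(x_2)}.$$
Let $\omega_j=\max g_j-\min g_j$. Then $(1-a)\omega_1\le a\omega_2$, and by positivity this is strict if $\omega_2>0$. The same holds with the indices exchanged. If $a\le\frac12$, it follows that $\omega_1=\omega_2=0$. Then $g_{12}$ is constant, hence zero.

If $a>\frac12$, use the values $\pm1$ and let $P^k(x_1,x_2)\propto\exp\big(\eta x_1x_2+(-1)^k(x_1+x_2)\big)$. Then
$$g_{12}=2(x_1+x_2),\qquad g_j=\Big(2+\log\frac{\cosh(\eta+1)}{\cosh(\eta-1)}\Big)x_j.$$
As $\eta$ varies, the last coefficient takes every value in $(0,4)$. Choose $\eta$ so that it equals $2q/p$.

For each child $C$ of $X_j$, put $g_C=3c-2x_j/p$. For each $x_j$, this function takes both signs. So there is a positive kernel $P^1(c|x_j)$ for which $P^2(c|x_j)=e^{g_C}P^1(c|x_j)$ is also a kernel. These two models satisfy (10) and differ on $P(x_1,x_2)$. ∎

Algorithm 1 returns False on this instance for every $p<q$. No set is exposed, and $L_C=0$ for every child $C$. Give the factors $(\{X_1\},\{X_2\},\{X_1,X_2\})$ the entries $(q,0,p-q)$ for $j=1$ and $(0,q,p)$ for $j=2$. Give each child of $X_j$ the entry $-1$, and the other children the entry $0$. The resulting vector is orthogonal to $L_{X_j}$, which shows that step 3 removes nothing and that the test in step 4 fails. For $q\ge2p$ the answer is wrong, so Theorem 3 does not survive even this one violation of regularity.
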